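# A Tail Threshold for Synchronized Parallel Adaptive Survivor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-PASS procedure of Pei, Nelson, and Hunter discards simulated systems that fall too far below the average of the survivors. Its appeal is that one boundary is meant to control the *expected false elimination rate* (EFER) for any number of systems. We ask how far this property extends beyond normal output. For synchronized bi-PASS with independent, unit-variance systems and its usual boundary family, the dividing line is a right tail of the form $\exp\{-\kappa x^{2/3}/(\log x)^{1/3}\}$. If $\kappa>\kappa^\star\approx0.619$, a boundary constant chosen for the noise law achieves any target EFER, uniformly over the number of systems and their means. An example shows that $\kappa^\star$ cannot be lowered. For every noise law with $\kappa<16^{-1/3}\approx0.397$, the worst-case EFER is one, whatever the boundary constant. In particular, Weibull noise admits a uniform guarantee exactly when its shape parameter is at least $2/3$. For lognormal noise, the worst-case EFER is one under every nondecreasing, unbounded, sublinear boundary.

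**Keywords:** stochastic simulation • ranking and selection • false elimination rate • heavy tails

## 1. Introduction

We study the screening of $k$ simulated systems with unknown means when $k$ is very large. Pei et al. (2022) propose bi-PASS for this task. It compares each system with an estimated standard, the average sample mean of the systems still in contention, and eliminates the system when the difference crosses a boundary. The boundary is chosen without reference to $k$.

Their theory assumes Brownian output. In their closing section they report that the procedure tolerates nonnormal output in experiments, and they leave the explanation open. If the standard were known, finite variance would suffice, because the law of the iterated logarithm makes the error small once the boundary is wide enough. With an estimated standard the question is harder, because the observations that decide who survives also determine the standard.

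*We show that finite variance, and even finite moments of every order, are not enough, and we locate the tail condition that is needed.* For synchronized bi-PASS with independent, unit-variance systems, we prove three results.

- If the right tails are thinner than $\exp\{-\kappa x^{2/3}/(\log x)^{1/3}\}$ for some $\kappa>\kappa^\star$, the usual boundaries can control the EFER uniformly over $k$ and all configurations of means (Theorem 1 and Corollary 1).
- For every common noise law whose tail is thicker than this with $\kappa<16^{-1/3}$, and every usual boundary, there are problems on which the best system is eliminated with probability arbitrarily close to one. Its lead over the runner-up can be as large as we like (Theorem 2 and Corollary 2).
- The constant $\kappa^\star$ in the first result is the best possible (Theorem 3).

The exponent has an informal explanation. With boundary $g(t)\approx\sqrt{t\log t}$, removing a fixed fraction of the contenders at time $t$ raises the standard by at least a constant times $g(t)/t$. Thinning the field by a factor $e^n$ in $n$ inspections therefore uses a spread of order $g(n)$ in the true means. One outlier of size $ng(n)$ carries an inferior system across that whole spread for $n$ inspections. If such outliers have probability well above $e^{-n}$, the systems that receive them take over the standard.

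Section 2 reviews related work, and Section 3 fixes notation. Section 4 proves the guarantee, Section 5 gives the lower bounds, and Section 6 discusses what remains open. The longer calculations are in two appendices.

## 2. Background

The adaptive standard was introduced by Pei et al. (2018) and tested on nonnormal problems by Pei et al. (2020). The finite-sample guarantee in Pei et al. (2022) is stated for Brownian systems with equal means. Their large-$k$ results allow unequal means but omit the effect of eliminations on the standard. We use none of these results, and we know of no earlier bound on the EFER of bi-PASS for nonnormal output. The usual boundary comes from Fan et al. (2016).

Ranking and selection procedures are commonly justified for nonnormal output by fixing $k$ and shrinking an indifference zone (Kim and Nelson 2006). That regime does not address uniformity in $k$. Glynn and Juneja (2018) show that fixed-confidence selection requires infinite expected effort over sufficiently rich classes of unbounded distributions. They and Agrawal et al. (2019) obtain positive results under known moment bounds. Li et al. (2025) study upper-confidence-bound algorithms for large $k$ without sub-Gaussian assumptions. Our lower bounds are of a different kind: they concern bi-PASS itself, and they hold when all systems share one fixed, fully known noise law.

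The idea that severe selection on a noisy score can select for the noise is familiar from work on Goodhart's law (El-Mhamdi and Hoang 2024, Kwa et al. 2024) and on evolutionary models (Mallein et al. 2025). Majka and El-Mhamdi (2025) analyze an exponentially distributed quality observed with heavy-tailed error, and our Theorem 2 uses a similar population. Here, however, the selection threshold is generated by the survivors while averaging shrinks the noise. These two features produce the exponent $2/3$.

We also use the truncation method for large deviations (Nagaev 1979) and the following form of the maximal ergodic inequality (Durrett 2019). If $\Psi_1,\Psi_2,\ldots$ are nonnegative, independent, and identically distributed (i.i.d.), then
$$\Pr\Big\{\sup_r \frac1r\sum_{j\le r}\Psi_j>\epsilon\Big\}\le \frac{\mathrm E\Psi_1}{\epsilon}.\tag{1}$$

## 3. Preliminaries

Label the systems so that $\mu_1\ge\cdots\ge\mu_k$, and let $\mathcal G=\{j:\mu_j=\mu_1\}$.

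**Assumption 1.** *Replication $r$ of system $j$ returns $\mu_j+\xi_{jr}$. The $\xi_{jr}$ are independent, and those of system $j$ have a common law $F_j$ with mean zero and variance one.*

Write $W_j(t)=\sum_{r\le t}\xi_{jr}$, so the sample mean is $X_j(t)=\mu_j+W_j(t)/t$. A *boundary* is a positive, nondecreasing, unbounded function $g$ on $\{1,2,\ldots\}$, and we put $h(t)=g(t)/t$. Synchronized bi-PASS starts from $Q(1)=\{1,\ldots,k\}$ and sets
$$\widehat\mu(t)=\frac1{|Q(t)|}\sum_{j\in Q(t)}X_j(t),\qquad Q(t+1)=\{j\in Q(t):X_j(t)>\widehat\mu(t)-h(t)\}.$$
This is the procedure in section 4.1 of Pei et al. (2022), written in terms of sample means. Its error rate is
$$\mathrm{EFER}=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\Pr\{j\notin Q(t)\text{ for some }t\}.$$
The usual boundaries are $g_c(t)=\sqrt{[c+\log(t+1)](t+1)}$. We take $c\ge1$ throughout, so that
$$g_c(t)\ge\underline g(t):=\sqrt{t(1+\log t)}.$$
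Both $g_c(t)/t$ and $\underline h(t):=\underline g(t)/t$ are decreasing for $t\ge1$.

We measure right tails on the scale
$$\Lambda(x)=\frac{x^{2/3}}{\log^{1/3}(e+x)},\qquad x\ge0.$$
The function $\Lambda$ is increasing, and $\Lambda(x)/x$ is decreasing. For fixed $z>0$,
$$\Lambda\big(zn^{3/2}\sqrt{\log n}\big)\sim(2/3)^{1/3}z^{2/3}n.\tag{2}$$

**Definition 1.** The *tail index* of a law $F$ is
$$\kappa(F)=\liminf_{x\to\infty}\frac{-\log\Pr\{\xi>x\}}{\Lambda(x)},\qquad \xi\sim F.$$

Named distributions are always standardized to mean zero and variance one. The index is infinite for bounded, normal, and gamma laws, and for Weibull laws with shape at least $2/3$. It is zero for lognormal laws, finite-variance Pareto laws, and Weibull laws with shape below $2/3$.

To define the critical constant, put
$$\rho(v)=-\log v-\frac{1-v^2}2,\qquad \zeta(v)=\frac{(1-v)^2}v,\qquad \kappa^\star=\Big(\frac32\Big)^{1/3}\max_{0<v<1}\frac{\rho(v)}{\zeta(v)^{2/3}}.\tag{3}$$
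The ratio vanishes at both endpoints. Its only stationary point is the root $v^\star\approx0.3162$ of $-\log v=(1-v)(2-v)$. Hence
$$\kappa^\star=(3/2)^{4/3}[v^\star(1-v^\star)]^{2/3}\approx0.619.$$

## 4. EFER for Synchronized bi-PASS with Thin Right Tails

### 4.1. A Guarantee for All Problem Sizes and Means

**Assumption 2.** *There are $\kappa>\kappa^\star$ and $B<\infty$ such that $\mathrm E\exp\{\kappa\Lambda(\xi_{j1}^+)\}\le B$ for every $j$.*

The systems may have different noise laws, and the assumption places no condition on their left tails.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $g\ge\underline g$. There are $\eta_0,\delta>0$, depending only on $(\kappa,B)$, such that for each $\eta\in(0,\eta_0]$,*
$$\mathrm{EFER}\le Cp^{\delta},\qquad p=\max_j\Pr\{|W_j(t)|>\eta g(t)\text{ for some }t\}.$$
*The constant $C$ depends only on $(\kappa,B,\eta)$.*

Thus a crossing probability for a single system controls the error of the whole interacting population.

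**Corollary 1.** *Let Assumption 1 hold with $F_j=F$ for all $j$ and $\kappa(F)>\kappa^\star$, and use the boundary $g_c$.*

(a) *For every $\alpha>0$, there is a $c$ such that $\mathrm{EFER}\le\alpha$ for all $k$ and all means.*

(b) *For every $\varepsilon\in(0,1)$ and all sufficiently large $c$,*
$$\limsup_{r\to\infty}\ \sup_{k,\mu:\,|\mathcal G|\ge r}\mathrm{EFER}\le\Pr\{W_1(t)\le-(1-\varepsilon)g_c(t)\text{ for some }t\}.$$

Part (b) offers one asymptotic explanation of the observed robustness. When many systems are best, the estimated standard does no worse than a known standard with a slightly narrower boundary, however many inferior systems are present.

### 4.2. Thinning and Outliers

The key quantity is
$$R_t(x)=\max\Big\{\sum_{s=1}^tr_s:\ r_s\ge0,\ \sum_{s=1}^t\underline h(s)(e^{r_s}-1)\le x\Big\}.\tag{4}$$
It will bound the logarithm of the factor by which $t$ inspections can thin the field while its average mean rises by $x$. The function $R_t$ is nondecreasing. By convexity of $e^r-1$, it satisfies $R_t(\lambda x)\le\lambda R_t(x)$ for $\lambda\ge1$.

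The next two lemmas are proved in Appendix A.

**Lemma 1.** *We have $R_t(x/t)\le x/\underline g(t)$ for all $t\ge1$ and $x\ge0$. As $x\to\infty$,*
$$\sup_tR_t(x/t)\le(\kappa^\star+o(1))\Lambda(x).$$

Fix $a=(1+\kappa/\kappa^\star)/2>1$, and define
$$U_j=\sup_tR_t\big(W_j(t)^+/t\big),\qquad \widetilde U_j=\sup_t\frac{W_j(t)^+}{\underline g(t)},\qquad V_j=(1+\widetilde U_j)e^{aU_j}\ge1.$$

**Lemma 2.** *Under Assumptions 1 and 2, there are $\delta_0>0$ and $C_0<\infty$, depending only on $(\kappa,B)$, such that $\mathrm EV_j^{1+\delta_0}\le C_0$ for every $j$.*

### 4.3. Proof of the Guarantee

**Proof of Theorem 1.** Choose $\eta_0>0$ with $a(1-3\eta_0)>1$. For $\eta\le\eta_0$, put
$$a'=a(1-3\eta),\qquad M=\frac{a'}{a'-1},\qquad \epsilon=\frac{\eta}{2(M+2)}.$$
Call system $j$ *typical* if $|W_j(t)|\le\eta g(t)$ for all $t$. Let $T$ be the set of typical systems.

*Step 1: A good event.* Let $\Psi_j=V_j\mathbf 1\{j\notin T\}$ and
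$$\mathcal A=\Big\{\sum_{j\le r}\Psi_j\le\epsilon r\text{ for all }r\text{ with }|\mathcal G|\le r\le k\Big\}.$$
The $\Psi_j$ are independent, and $\Pr\{\Psi_j>x\}\le\min\{p,C_0x^{-1-\delta_0}\}$ for $x>0$. We can therefore couple them below i.i.d. nonnegative variables with this tail. Those variables have mean at most $Cp^\delta$, where $\delta=\delta_0/(1+\delta_0)$. By (1),
$$\Pr(\mathcal A^c)\le Cp^\delta/\epsilon.\tag{5}$$

The rest of the argument is deterministic and takes place on $\mathcal A$. Because $V_j\ge1$, at least half of the first $r$ systems are typical whenever $r\ge|\mathcal G|$. In particular, $T\cap\mathcal G\ne\emptyset$. If $w\ge0$ is nondecreasing, then $j\mapsto w(\mu_j)$ is a nonnegative combination of the indicators $\mathbf 1\{j\le r\}$ with $r\ge|\mathcal G|$. Hence, simultaneously for all such $w$,
$$\sum_{j\notin T}V_jw(\mu_j)\le2\epsilon\sum_{j\in T}w(\mu_j).\tag{6}$$

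Let $T_t=T\cap Q(t)$ and $N_t=|T_t|$, and let $\nu_t$ be the average *true* mean over $T_t$. We prove two claims by induction on $t$.

(i) $\widehat\mu(t)\le\mu_1+2\eta h(t)$.

(ii) There is $b_t\ge\nu_t$ such that $\mu_j\le b_t$ for all $j\in T_t\setminus T_{t+1}$, and
$$\nu_{t+1}-b_t\ge(1-3\eta)h(t)\Big(\frac{N_t}{N_{t+1}}-1\Big).$$

Since $3\eta<1$, claim (i) up to time $t$ implies $T\cap\mathcal G\subseteq T_{t+1}$, so these averages are well defined. Suppose both claims hold before time $t$. Then $\nu_1\le b_1\le\nu_2\le\cdots\le\nu_t$.

*Step 2: Counting systems below the current level.* For every $x\ge0$,
$$|\{j\in T:\mu_j\ge\nu_t-x\}|\le N_t\exp\{R_t(x)/(1-3\eta)\}.\tag{7}$$
This is clear if no member of the set has been eliminated. Otherwise, let $u<t$ be the first inspection that eliminates one. The set has at most $N_u$ members, and $b_u\ge\nu_t-x$. By (ii),
$$x\ge\nu_t-b_u\ge\sum_{s=u}^{t-1}(\nu_{s+1}-b_s)\ge(1-3\eta)\sum_{s=u}^{t-1}\underline h(s)\Big(\frac{N_s}{N_{s+1}}-1\Big).$$
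Thus $\log(N_u/N_t)\le R_t(x/(1-3\eta))\le R_t(x)/(1-3\eta)$, which proves (7).

List the typical systems in decreasing order of mean. If $j$ is the $i$th, then (7) with $x=(\nu_t-\mu_j)^+$ gives $e^{-aR_t(x)}\le\min\{1,(N_t/i)^{a'}\}$. Summing over $i$,
$$\sum_{j\in T}\exp\{-aR_t((\nu_t-\mu_j)^+)\}\le MN_t.\tag{8}$$

*Step 3: Closing the induction.* Write $m=\widehat\mu(t)$ and $h=h(t)$.

First suppose $m\le\nu_t+2\eta h$. Then (i) holds. Every $j\in T_t\setminus T_{t+1}$ satisfies $\mu_j\le m-h+\eta h\le\nu_t-(1-3\eta)h$. Therefore
$$N_{t+1}(\nu_{t+1}-\nu_t)=\sum_{j\in T_t\setminus T_{t+1}}(\nu_t-\mu_j)\ge(1-3\eta)h(N_t-N_{t+1}),$$
and (ii) holds with $b_t=\nu_t$.

Now suppose $m>\nu_t+2\eta h$. The deviations $X_j(t)-m$ sum to zero over $Q(t)$, so
$$\eta hN_t\le\sum_{j\in T_t}(m-X_j(t))\le\sum_{j\notin T}(X_j(t)-m)^+.\tag{9}$$
If $W_j(t)/t>x\ge0$, then $R_t(x)\le U_j$ and $W_j(t)/t\le\widetilde U_jh$. It follows that $(X_j(t)-m)^+\le V_jw(\mu_j)$ for the nondecreasing function
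$$w(\mu)=(\mu-m)^++h\exp\{-aR_t((m-\mu)^+)\}.$$
Let $H=\sum_{j\in T}(\mu_j-m)^+$. Combining (9), (6), and (8), and using $m\ge\nu_t$, gives $\eta hN_t\le2\epsilon(H+MhN_t)$. By the choice of $\epsilon$,
$$H\ge2hN_t>0.$$
Hence $m<\mu_1$, and (i) holds.

A typical system with $\mu_j>m$ was not eliminated earlier, because $b_s\le\nu_t<m$ for $s<t$. It is not eliminated at time $t$ either, because $X_j(t)>m-\eta h$. Every other member of $T_{t+1}$ has $\mu_j\ge X_j(t)-\eta h>m-2h$. Consequently,
$$N_{t+1}(\nu_{t+1}-m)\ge H-2hN_{t+1}\ge2h(N_t-N_{t+1}),$$
and (ii) holds with $b_t=m$. This completes the induction.

On $\mathcal A$, no typical member of $\mathcal G$ is ever eliminated. Thus $\mathrm{EFER}\le p+\Pr(\mathcal A^c)$, and (5) finishes the proof. □

**Proof of Corollary 1.** Assumption 2 holds for any $\kappa\in(\kappa^\star,\kappa(F))$. By the law of the iterated logarithm, $W_1(t)/g_1(t)\to0$ almost surely. Hence $\sup_t|W_1(t)|/g_c(t)\to0$ almost surely as $c\to\infty$. So $p\to0$, which proves (a).

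For (b), take $\eta\le\min\{\eta_0,\varepsilon/2\}$. The $\Psi_j$ are now i.i.d., their law does not depend on the means, and $\mathrm E\Psi_1<\epsilon$ for large $c$. By the strong law, $\Pr(\mathcal A^c)\to0$ as $|\mathcal G|\to\infty$, uniformly in $k$ and the means. On $\mathcal A$, claim (i) shows that $j\in\mathcal G$ is eliminated at time $t$ only if $W_j(t)\le-(1-2\eta)g_c(t)$. □

## 5. EFER for Synchronized bi-PASS with Thick Right Tails

In this section, Assumption 1 holds with $F_j=F$ for all $j$.

**Definition 2.** For $\Delta\ge0$, let $\mathcal E_\Delta(g,F)$ be the supremum of the EFER over all $k\ge2$ and all means with $\mu_1-\mu_2>\Delta$.

For these problems, the EFER is the probability of eliminating the unique best system.

### 5.1. The Large-Population Limit

Let $\pi$ be a probability law on $[0,D]$, and suppose that $\pi$ or $F$ has a density. Take $\mu\sim\pi$ and an independent random walk $W$ with steps $\xi_r\sim F$, and put $X(t)=\mu+W(t)/t$. Let $S_1$ be the sure event, and define
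$$m_t=\mathrm E[X(t)\mid S_t],\qquad\theta_t=m_t-h(t),\qquad S_{t+1}=S_t\cap\{X(t)>\theta_t\}.\tag{10}$$
Each $S_t$ has positive probability because $h>0$.

**Lemma 3.** *If $\mathcal E_\Delta(g,F)<1$, there is a constant $K>0$ such that $\theta_t\le D+\Delta+K/\sqrt t$ for all such $\pi$, $D$, and $t$.*

**Proof.** Give system 1 the mean $D+\Delta'$, where $\Delta'>\Delta$, and draw the other means independently from $\pi$. We claim that $\widehat\mu(t)\to m_t$ almost surely as $k\to\infty$.

Suppose this holds before time $t$, and fix $\gamma>0$. For large $k$, a system $j\ge2$ with $|X_j(s)-\theta_s|>\gamma$ for all $s<t$ belongs to $Q(t)$ exactly when its copy of $S_t$ occurs. By the strong law, the remaining systems contribute at most
$$\mathrm E\big[1+|X(t)|;\ |X(s)-\theta_s|\le\gamma\text{ for some }s<t\big]+o(1)$$
to $k^{-1}\sum_j(1+|X_j(t)|)$. The expectation vanishes as $\gamma\to0$, since the $X(s)$ have no atoms. Thus $|Q(t)|/k\to\Pr(S_t)$ and $k^{-1}\sum_{j\in Q(t)}X_j(t)\to\mathrm E[X(t);S_t]$, which proves the claim.

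For every realization of the means, system 1 survives with probability at least $1-\mathcal E_\Delta$. If $\theta_t>D+\Delta'$, the claim and Chebyshev's inequality give
$$1-\mathcal E_\Delta\le\Pr\{D+\Delta'+W(t)/t\ge\theta_t\}\le\frac1{t(\theta_t-D-\Delta')^2}.$$
Take $K=(1-\mathcal E_\Delta)^{-1/2}$ and let $\Delta'\downarrow\Delta$. □

### 5.2. A Lower Bound for Every Boundary

**Theorem 2.** *Let $g$ be any boundary, and let $G(n)=\sum_{t\le n}g(t)$. Suppose there are $b>1/2$ and $\gamma\in(0,1/6)$ such that*
$$\Pr\{\xi_1>bG(n)\}\ge e^{-\gamma n}\quad\text{for infinitely many }n.\tag{11}$$
*Then $\mathcal E_\Delta(g,F)=1$ for every $\Delta\ge0$.*

**Proof.** Suppose not. By Lemma 3, there is $K'>0$ such that $\theta_t\le D+K'$ for all $\pi$, $D$, and $t$. Fix $\gamma'\in(\gamma,1/6)$. For large $n$ satisfying (11), put
$$D=\frac{G(n)}{2n},\qquad\lambda=\frac{\gamma'n}D,$$
and let $\pi$ have density proportional to $e^{-\lambda x}$ on $[0,D]$. Since $g$ is nondecreasing and unbounded, $n=o(G(n))$.

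We first show that outliers survive. Suppose that $\xi_1>bG(n)$ and $W(t)-\xi_1\ge-2\sqrt n$ for all $t\le n$. Then $W(t)>n(D+K')$, so $X(t)>\theta_t$ for all $t\le n$. By independence and Kolmogorov's inequality,
$$\Pr(S_{n+1})\ge\tfrac34e^{-\gamma n}.\tag{12}$$

Next we show that this much surviving mass forces the standard upward. Fix $t\le n$ and let
$$\ell=\max\Big\{0,\ \max_{s\le t}\big(\theta_s-W(s)/s\big)\Big\}.$$
Then $\ell$ is independent of $\mu$, we have $S_{t+1}=\{\mu>\ell\}$ almost surely, and $X(t)-\theta_t\ge\mu-\ell$. Direct integration gives
$$\mathrm E[(\mu-\ell)^+\mid\ell]=\frac{\Pr\{\mu>\ell\mid\ell\}}\lambda-\frac{(D-\ell)^+}{e^{\lambda D}-1}.$$
Taking expectations and using (12),
$$\mathrm E[X(t)\mid S_{t+1}]\ge\theta_t+\frac{1-\varepsilon_n}\lambda,\qquad\varepsilon_n=\frac{4\gamma'ne^{\gamma n}}{3(e^{\gamma'n}-1)}\to0.$$
Now $(t+1)X(t+1)=tX(t)+\mu+\xi_{t+1}$, where $\mu\ge0$ and $\xi_{t+1}$ is independent of $S_{t+1}$. Therefore
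$$(t+1)m_{t+1}\ge tm_t-g(t)+(1-\varepsilon_n)t/\lambda.$$
Summing over $t<n$ and using $m_1\ge0$ yields
$$n\theta_n\ge(1-\varepsilon_n)\frac{n(n-1)}{2\lambda}-G(n)=\Big(\frac1{4\gamma'}-1-o(1)\Big)G(n).$$
Because $1/(4\gamma')-1>1/2$, this contradicts $n\theta_n\le n(D+K')=(1/2+o(1))G(n)$. □

**Corollary 2.** *Under either of the following conditions, $\mathcal E_\Delta(g,F)=1$ for every $\Delta\ge0$.*

(a) *$g(t)\sim\sqrt{t\log t}$ and $\kappa(F)<16^{-1/3}$.*

(b) *$\liminf_t g(t)/t=0$ and $-\log\Pr\{\xi_1>x\}=O(\sqrt x)$.*

**Proof.** In case (a), $G(n)\sim\frac23n^{3/2}\sqrt{\log n}$. If (11) fails, then $-\log\Pr\{\xi_1>x\}\ge\gamma n$ for all large $n$ and all $x\in[bG(n),bG(n+1)]$. By (2), $\kappa(F)\ge3\gamma/(2b^{2/3})$. This bound approaches $16^{-1/3}$ as $b\downarrow1/2$ and $\gamma\uparrow1/6$. So (11) must hold for some admissible $b$ and $\gamma$.

In case (b), $G(n)\le ng(n)=o(n^2)$ along a subsequence. Along it, $\Pr\{\xi_1>G(n)\}\ge e^{-o(n)}$, so (11) holds with $b=1$. □

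Corollaries 1(a) and 2(a) together give the Weibull threshold stated in the abstract. Part (b) covers lognormal and Pareto noise.

**Remark 1.** The condition on $g$ in (b) is necessary if all inferior systems are to be eliminated. When $g(t)\ge\epsilon t$ for all $t$, a system whose mean is $\epsilon/2$ below a known standard survives forever with positive probability.

**Remark 2.** A fixed run length does not help when $\kappa(F)=0$. Inspecting every $r$ replications replaces the noise by $r^{-1/2}(\xi_1+\cdots+\xi_r)$ and the boundary by $g_c(rt)/\sqrt r\sim\sqrt{t\log t}$. The new noise exceeds $x$ with probability at least $\Pr\{\xi_1>x\sqrt r\}\Pr\{\xi_1\ge0\}^{r-1}$. Its index is again zero, so Corollary 2(a) applies.

### 5.3. Sharpness of the Constant

**Theorem 3.** *For every $\kappa\in(0,\kappa^\star)$, there is a law $F$ with mean zero, variance one, and $\kappa(F)=\kappa$ such that $\mathcal E_0(g_c,F)=1$ for every $c\ge1$. The law can be taken arbitrarily close to the standard normal in total variation.*

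The proof is in Appendix B. The noise is normal apart from rare, widely spaced jumps. The means form a ladder whose rungs are eliminated one per inspection, at rates that nearly attain the maximum in (4).

## 6. Concluding Remarks

For fixed $k$, finite variance is enough. The best system survives whenever $|W_j(t)|<g_c(t)/2$ for all $j$ and $t$, and this event has probability tending to one as $c\to\infty$. The failures in Section 5 are therefore effects of multiplicity: with thick right tails, the boundary has to depend on $k$.

Several questions remain.

- We do not classify individual laws with $16^{-1/3}\le\kappa(F)\le\kappa^\star$, although Theorem 3 shows that no sufficient condition of the form $\kappa(F)>\kappa$ can improve on ours.
- The constant $c$ in Corollary 1 depends on $F$. We do not claim that the value calibrated for Brownian motion suffices.
- The lower bounds let $k\to\infty$ and use specially arranged means. They do not say at what problem size the effect becomes visible.
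- We have not treated unequal variances or out-of-sync local times.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $z=x/(t\underline g(t))$. Since $\underline h$ is decreasing, any vector feasible for $R_t(x/t)$ satisfies $t^{-1}\sum_se^{r_s}\le1+z$. Jensen's inequality gives
$$R_t(x/t)\le t\log(1+z)\le x/\underline g(t).\tag{13}$$

For the second claim, let $x\to\infty$ with $t=t(x)$ arbitrary. Define the real number $t_x\ge1$ by $t_x\underline g(t_x)=x$. By (2), $\Lambda(x)\sim(2/3)^{1/3}t_x$. Also, $z$ lies between $(t_x/t)^{3/2}$ and $(t_x/t)^2$. Pass to a subsequence on which $t/t_x$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, then (13) gives $R_t(x/t)=o(t_x)$.

Otherwise, $t\to\infty$ and $z\to\zeta(v)$ for some $v\in(0,1)$. Let
$$\phi(y)=\sup_{r\ge0}\{r-y(e^r-1)\}=(y-1-\log y)\mathbf 1\{y<1\}.$$
Apply this definition to each $r_s$ with $y=v\underline h(s)/\underline h(t)$. By bounded convergence,
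$$\frac{R_t(x/t)}t\le vz+\frac1t\sum_{s\le t}\phi\Big(\frac{v\underline h(s)}{\underline h(t)}\Big)\longrightarrow(1-v)^2+\int_{v^2}^1\phi(v/\sqrt u)\,du.$$
The integral equals $-\log v-\frac32+2v-\frac12v^2$, so the limit is $\rho(v)$. Since $\Lambda(x)\sim(2/3)^{1/3}\zeta(v)^{2/3}t$, the claim follows from (3). □

**Proof of Lemma 2.** We omit the index $j$. All constants depend only on $(\kappa,B)$. Choose $\kappa^\star<\kappa_1<\kappa_2<\kappa_3<\kappa_4<\kappa$ with $\kappa_2/\kappa_1>a$.

Fix $x>0$, put $\xi'=\min\{\xi,x\}$, and let $0\le\lambda\le\kappa_4\Lambda(x)/x$. Because $\Lambda(y)/y$ is decreasing, $\lambda(\xi')^+\le\kappa_4\Lambda(\xi^+)$. The inequality $e^y\le1+y+\frac12y^2e^{y^+}$ and the fact that $\mathrm E\xi'\le0$ give
$$\mathrm Ee^{\lambda\xi'}\le1+\tfrac12\lambda^2\,\mathrm E\big[\xi^2e^{\kappa_4\Lambda(\xi^+)}\big]\le e^{C_1\lambda^2}.$$
Hence $\Pr\{W(t)\ge x\}\le t\Pr\{\xi>x\}+e^{-\lambda x+C_1t\lambda^2}$. Taking
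$$\lambda=\min\Big\{\frac{\kappa_4\Lambda(x)}x,\ \frac{(1-\kappa_3/\kappa_4)x}{C_1t}\Big\}$$
yields
$$\Pr\{W(t)\ge x\}\le e^{-x^2/(Ct)}+(1+Bt)e^{-\kappa_3\Lambda(x)}.\tag{14}$$

Let $u$ be large. If $U>u$, Lemma 1 shows that for some $t$ we have both $W(t)>u\underline g(t)\ge u$ and $\kappa_1\Lambda(W(t))>u$. Apply (14) with $x=\max\{u\underline g(t),\Lambda^{-1}(u/\kappa_1)\}$ and sum over $t$:
$$\Pr\{U>u\}\le\sum_t(et)^{-u^2/C}+e^{-\kappa_2u/\kappa_1}\sum_t(1+Bt)e^{-(\kappa_3-\kappa_2)\Lambda(\sqrt t)}\le C'e^{-\kappa_2u/\kappa_1}.$$
The same calculation with $x=u\underline g(t)$ gives $\Pr\{\widetilde U>u\}\le C'e^{-\kappa_2\Lambda(u)}$, so every moment of $\widetilde U$ is bounded. Since $\kappa_2/\kappa_1>a$, Hölder's inequality completes the proof. □

## Appendix B. Proof of Theorem 3

*The noise.* Let $A_1$ be large, and put $A_{i+1}=\exp(A_i^3)$ and $p_i=e^{-\kappa\Lambda(A_i)}$. Let $J$ equal $A_i$ with probability $p_i$, and zero otherwise. Let $F$ be the law of
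$$\xi=\sigma Z+J-\mathrm EJ,\qquad\sigma^2=1-\operatorname{Var}J,$$
where $Z$ is an independent standard normal variable. As $A_1\to\infty$, we have $\mathrm EJ^2\to0$, and $F$ approaches the standard normal in total variation. Fix $A_1$ so large that $\mathrm EJ^2<1$ and, for all $i$,
$$\Pr\{J\ge A_i\}\le2p_i,\qquad\mathrm E[J;J\ge A_i]\le2p_iA_i.$$
Then $\Pr\{\xi>A_i-1\}\ge p_i/2$. Also, $\Pr\{\xi>x\}\le e^{-\epsilon^2x^2/2}+2e^{-\kappa\Lambda((1-\epsilon)x)}$ for every $\epsilon\in(0,1)$. Thus $\kappa(F)=\kappa$.

*The ladder.* Fix $g=g_c$, and write $v=v^\star$ and $\zeta=\zeta(v^\star)$. Define
$$\rho_\eta=\int_0^1\log\Big(1+\frac{2\eta+(\sqrt u/v-1)^+}{1+\eta}\Big)du,$$
which tends to $\rho(v)$ as $\eta\to0$. Because $\kappa<\kappa^\star$, we can fix $\eta>0$ with
$$\kappa(2/3)^{1/3}(\zeta+6\eta)^{2/3}<\rho_\eta.\tag{15}$$
Write $A=A_i$ and $p=p_i$, and let $n$ be the largest integer with $(\zeta+6\eta)n^{3/2}\sqrt{\log n}\le A$. We let $i\to\infty$. Below, constants $C$ do not depend on $i$ or $t$, and all $o(\cdot)$ terms are uniform in $t$.

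For $t\le n$, set
$$e_t=\eta\sqrt{(\log n)/t},\qquad d_t=h(t)+e_t,\qquad f_t=2e_t+\big(h(n)/v-h(t)\big)^+,$$
and define $q_1=1$ and $q_{t+1}=q_t/(1+f_t/d_t)$. We have $d_t\le Ce_t$ and $1/C\le f_t/d_t\le3$, so $\sum_tq_t\le C$. Riemann sums give
$$\sum_{t\le n}f_t\sim(\zeta+4\eta)\sqrt{n\log n},\qquad-\log q_n\sim\rho_\eta n.$$
Let $\tau+1$ be the first $t$ with $\sqrt t\,q_t<pA$. By (2) and (15), $\tau+1\le n$. Since $q_{\tau+1}\ge4^{-\tau}$, we also have $\tau\ge n/C$. By the definition of $\tau$,
$$\sqrt t\,q_t\ge pA\quad(t\le\tau),\qquad\sqrt\tau\,q_\tau\le4pA.\tag{16}$$

Now steepen the last step by redefining $f_\tau=d_\tau\log n$ and $q_{\tau+1}=q_\tau/(1+\log n)$. Put $b_1=d_1$. For $t\le\tau$, put $b_{t+1}=b_t+f_t$ and $a_t=b_t-d_t$. Finally, let $a_{\tau+1}=b_{\tau+1}=D$. Then $a_1=0$ and $a_{t+1}-a_t\ge2e_t$. Also $D\le(\zeta+5\eta)\sqrt{n\log n}$, so
$$A/n-D\ge\eta\sqrt{n\log n}.\tag{17}$$
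Let $I\in\{1,\ldots,\tau+1\}$ satisfy $\Pr\{I\ge t\}=q_t$, and let $\pi$ be the law of $\mu=a_I$. Because $(q_t-q_{t+1})d_t=q_{t+1}f_t$, backward induction gives
$$\mathrm E[\mu\mid I\ge t]=b_t.\tag{18}$$

*Ordinary fluctuations.* Write $Z_s$ and $J_s$ for the components of $\xi_s$, and call $J_s$ *large* if $J_s\ge A$. Let $W'\le W$ be the walk with its large jumps replaced by zero. Its steps have mean in $[-2pA,0]$, and its remaining jumps are at most $(\log A)^{1/3}$. With $L=(\log n)^{1/7}$, Hoeffding's lemma gives, for $t\le n$,
$$\log\mathrm E\exp\Big\{\pm\frac{LW'(t)}{te_t}\Big\}\le CpAL\sqrt n+CL^2(\log n)^{-1/3}=o(1).$$
Consequently,
$$\Pr\{|W'(t)|/t\ge xe_t\}\le3e^{-Lx}\qquad(x\ge0,\ t\le n).\tag{19}$$

*Following the ladder.* We show by induction that the quantities in (10) satisfy
$$|m_t-b_t|\le e_t/2,\qquad\Pr(S_t)\le2q_t\qquad(t\le\tau).\tag{20}$$
Let $t\le\tau+1$, and suppose (20) holds at earlier times. Then
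$$a_s+e_s/2\le\theta_s\le a_{s+1}-e_s/2\qquad(s<t).$$
Split $S_t$ into three parts. On $\mathcal P_1$ we have $I\ge t$. On $\mathcal P_2$ we have $I<t$ and no large jump by time $t$. The remainder is $\mathcal P_3$.

For $\mathcal P_1$, let $l\ge t>s$. Then $a_l-\theta_s\ge\frac12\sum_{u=s}^{l-1}e_u\ge\frac12\sqrt{l-s}\,e_s$. By (19) and $W\ge W'$,
$$\Pr(S_t^c\mid I=l)\le3\sum_{r\ge1}e^{-L\sqrt r/2}=o(1).$$
By (18), $\mathrm E[\mu-b_t;I\ge t]=0$ and $\mathrm E[|\mu-b_t|;I\ge t]\le2d_tq_t$. Moreover, $W$ is independent of $I$, and $\mathrm E|W(t)/t|\le t^{-1/2}=o(e_t)$. Hence
$$\Pr(\mathcal P_1)=(1-o(1))q_t,\qquad\mathrm E[X(t)-b_t;\mathcal P_1]=o(e_tq_t).\tag{21}$$

For $\mathcal P_2$, let $l<t$. Then $\theta_{t-1}-a_l\ge\frac12(t-l)e_{t-1}$, so (19) gives $\Pr(\mathcal P_2\mid I=l)\le3e^{-L(t-l)/2}$. Allowing for the steepened last step,
$$q_l\le2\cdot4^{t-l}q_t\log n,\qquad|a_l-b_t|\le C(t-l)^{3/2}e_t\log n.$$
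Sum over $l$, bounding the contribution of $W(t)/t$ by the Cauchy–Schwarz inequality given $I=l$. Since $e^{-L/4}\log^2n\to0$, we obtain
$$\Pr(\mathcal P_2)=o(q_t),\qquad\mathrm E[|X(t)-b_t|;\mathcal P_2]=o(e_tq_t).\tag{22}$$

The event $\mathcal P_3$ is contained in $\bigcup_{s\le t}(S_s\cap\{J_s\ge A\})$. The jump $J_s$ is independent of $S_s$, and $\sum_{s\le t}\Pr(S_s)\le1+2\sum_{s<t}q_s\le C$. Thus $\Pr(\mathcal P_3)\le Cp$ and $\mathrm E[W(t)-W'(t);\mathcal P_3]\le CpA$. Given $J_s\ge A$, the second moment of $W'(t)$ is at most $Ct$. Summing over $s$ gives $\mathrm E[|W'(t)|;\mathcal P_3]\le Cpt^{3/2}\le CpA$. Since $|\mu-b_t|\le D\le A/t$,
$$\Pr(\mathcal P_3)\le Cp,\qquad\mathrm E[|X(t)-b_t|;\mathcal P_3]\le CpA/t.\tag{23}$$

By (16), $p=o(q_t)$ for all $t\le\tau+1$, so $\Pr(S_t)=(1+o(1))q_t$. For $t\le\tau$, (16) also gives $pA/t\le q_t/\sqrt t=o(e_tq_t)$. Then (21)–(23) give $m_t-b_t=o(e_t)$, which proves (20).

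*The last inspection.* Let $t=\tau+1$, so that $b_t=D$. Consider the event that $I=1$, $J_1=A$, and $\sigma\sum_{r\le s}Z_r\ge-n$ for all $s\le n$. It has probability at least $p/C$. On it, (17) gives
$$X(s)\ge A/n-2\ge D+\tfrac12\eta\sqrt{n\log n}\qquad(s\le n).$$
Because $\theta_s\le D$ for $s\le\tau$, this event is contained in $\mathcal P_3$.

Whenever a large jump has occurred by time $t$, (17) gives $X(t)-D\ge\sigma t^{-1}\sum_{r\le t}Z_r$. The normal terms are independent of the jumps, so $\mathrm E[(X(t)-D)^-;\mathcal P_3]\le2p\sqrt n$. Therefore
$$\mathrm E[X(t)-D;\mathcal P_3]\ge p\sqrt{n\log n}/C.$$
By (16) and $\tau\ge n/C$, we have $q_t\le Cpn/\sqrt{\log n}$. Combining these bounds with (21), (22), and $\Pr(S_t)=(1+o(1))q_t$ yields
$$m_t-D\ge\frac{\log n}{C\sqrt n}-o(e_t).$$
Since $t\ge n/C$, both $e_t$ and $h(t)$ are $O(\sqrt{(\log n)/n})$. Hence $\sqrt t\,(\theta_t-D)\to\infty$, and Lemma 3 gives $\mathcal E_0(g_c,F)=1$. □
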